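\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Perp}{\perp\!\!\!\perp}

\begin{document}

\title{A Short Proof of the Exogeneity Criterion for Groups of Variables in Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Exogeneity Criterion for Groups of Variables}
\institute{}
\maketitle

\begin{abstract}
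In a linear acyclic model with non-Gaussian disturbances, a group of variables is exogenous exactly when it is independent of the residual of each other group regressed on it. This criterion of Entner and Hoyer yields a causal order among the groups. We give a short, self-contained proof that does not use the Darmois--Skitovich theorem or any of its multivariate versions. The proof allows arbitrary dependence within groups and needs no faithfulness assumption. It covers the largest class of disturbance distributions for which the criterion is true.
\end{abstract}

\section{Introduction}

A causal order can be learned by repeatedly finding a variable without causes and removing its effect from the data. DirectLiNGAM \cite{Shi11} recognizes such a variable by its independence of the regression residuals. Entner and Hoyer \cite{EH12} carried this criterion over to random \emph{vectors}. It is the main theoretical result of their paper (their Lemma~1), and together with their Lemma~2 it justifies the GroupDirectLiNGAM algorithm. Related criteria have been given for sets of variables under a faithfulness assumption \cite{Kaw10} or with independent scalar errors \cite{Oh26}, and for generic scalar models under mean independence \cite{Mes26}.

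The proof in \cite{Shi11} picks a correlated parent and applies the Darmois--Skitovich theorem. The analytic work is thus done by that theorem, which is usually derived by repeated finite differencing and Marcinkiewicz' theorem (see \cite{KLR73}, and \cite{For26} for a recent account of this route to LiNGAM). The argument also needs the disturbances to be built from independent scalar sources, and it breaks down for general dependence within a group (Section~\ref{sec:examples}).\footnote{The proofs of \cite{EH12} are in a separate online appendix, which was not available to us. Our comparison is with the proof in \cite{Shi11}, whose lemma \cite{EH12} generalizes.}

A small example shows that, for vectors, the word `non-Gaussian' needs care. Take independent standard Gaussian variables $g_1,g_2$ and centered uniform variables $v_1,v_2$, and set $\be_k=(g_k+v_k,\,g_k-v_k)^T$. No entry of $\be_k$ is Gaussian. Let $\bx_1=\be_1$ and $\bx_2=(g_1,g_1)^T+\be_2$, so that $\bx_1$ is a linear cause of $\bx_2$. The residual of $\bx_1$ on $\bx_2$ is a function of $(g_1-g_2,v_1)$, and hence independent of $\bx_2$. The criterion therefore fails if non-Gaussianity is read entry by entry.

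In this paper we prove the criterion assuming only that no disturbance vector has an independent Gaussian coordinate of this kind. From Theis' proof of the separability of independent component analysis \cite{The04} we take the idea that independence makes the Hessian of the logarithmic characteristic function block diagonal. Uniqueness results for independent subspaces \cite{The06,GT07} do not apply directly, because the criterion tests the residuals one at a time and not jointly. Our contribution is an induction of a few lines along the causal order, which shows that the relevant blocks of the Hessian vanish.

\section{Model and Problem Statement}

We label the groups $\sX_1,\ldots,\sX_G$ in a causal order, which is unknown to the observer. The vector $\bx_i$ of the variables in $\sX_i$ satisfies
\begin{equation}
\label{eq:model}
\bx_i=\sum_{k<i}\bB_{i,k}\,\bx_k+\be_i,\qquad i=1,\ldots,G,
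\end{equation}
where the $\bB_{i,k}$ are any real matrices. The disturbance vectors $\be_1,\ldots,\be_G$ are mutually independent and centered, and they have finite variances, as least squares regression requires. The entries of a single $\be_i$ may depend on each other in any way. We write $\bx$ and $\be$ for the stacked vectors, and $\br_i^{(j)}=\bx_i-\bC_{i,j}\bx_j$ for the population residual of the least squares regression of $\bx_i$ on $\bx_j$.

A group $\sX_j$ is \emph{exogenous} if $\bB_{j,k}=0$ for all $k<j$. The problem is to recognize such a group from the distribution of $\bx$. The term `non-Gaussian' is not defined in the text of \cite{EH12}, and we give it the following meaning, familiar from non-Gaussian component analysis (cf.\ \cite{The06}).

\begin{definition}
\label{def:ng}
A random vector has a \emph{Gaussian component} if an invertible linear map turns it into $(g,\bv)$, where $g$ is a scalar Gaussian variable, possibly constant, that is independent of the possibly empty vector $\bv$. Otherwise it is \emph{non-Gaussian}.
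\end{definition}

For scalars this is the usual notion. It includes every vector for which no nontrivial linear combination of the entries is Gaussian.\footnote{Mixtures of independent non-Gaussian sources, as simulated in \cite{EH12}, are of this type when the mixing matrix has full row rank. This is Cram\'er's theorem that independent summands of a Gaussian variable are Gaussian. None of our proofs uses it.} Section~\ref{sec:examples} shows that the criterion is false for every class of distributions not contained in this one, so no strength is lost. Since constants count as Gaussian, a non-Gaussian vector has a nonsingular covariance matrix.

We use only textbook properties of characteristic functions \cite[Ch.~XV]{Fel71}. They determine the distribution, and under finite variances they can be differentiated twice inside the expectation, with continuous derivatives. Moreover, a variable whose characteristic function equals that of a Gaussian near zero is Gaussian: smoothness at zero gives it the Gaussian moments, and these determine the distribution.

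\section{Method}

We treat regression as orthogonal projection. Let $V$ be the finite-dimensional real space of random variables spanned by the entries of $\be$, or equivalently of $\bx$, with inner product $\ip{p}{q}=\Ex[pq]$. Let $E_i$ and $X_i$ be the subspaces spanned by the entries of $\be_i$ and of $\bx_i$, and put $E_{<i}=E_1+\cdots+E_{i-1}$. Then $V$ is the orthogonal sum of the $E_i$, and we write $p_i$ for the component of $p\in V$ in $E_i$.

Fix $j$, and let $Q$ be the orthogonal projection of $V$ onto $X_j^\perp$. Applying $Q$ entry by entry gives $Q\bx_i=\br_i^{(j)}$ and $Q\bx_j=0$. We first prove the criterion (Section~\ref{sec:exog}), and then show that it can be iterated (Section~\ref{sec:order}).

\subsection{Finding an Exogenous Group}
\label{sec:exog}

Our main result is Lemma~1 of \cite{EH12}. For groups of size one it is Lemma~1 of \cite{Shi11}.

\begin{lemma}
\label{lem:exog}
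Suppose that every $\be_i$ in Model~\eqref{eq:model} is non-Gaussian. Then $\sX_j$ is exogenous if and only if $\bx_j\Perp\br_i^{(j)}$ for each $i\neq j$.
\end{lemma}

\begin{proof}
If $\sX_j$ is exogenous, then $\bx_j=\be_j$. The entries of the residuals lie in $X_j^\perp=\sum_{i\ne j}E_i$, so the residuals are independent of $\bx_j$.

Conversely, assume that $\bx_j\Perp\br_i^{(j)}$ for each $i\ne j$. The entries of $\be$, and hence those of $\bx$, are linearly independent. It therefore suffices to show that
\[
\bw:=\bx_j-\be_j=\sum\nolimits_{k<j}\bB_{j,k}\,\bx_k
\]
is zero. Since the entries of $\bx_i-\be_i$ lie in $E_{<i}$, we have
\begin{equation}
\label{eq:triangular}
E_i\subseteq X_i+E_{<i}\qquad\text{and}\qquad X_j\cap E_{<j}=\{0\}.
\end{equation}

\noindent\emph{Step 1: Differentiating twice.} For $p\in V$ with $\|p\|<1$, define
\[
F(p)=\log\Ex[\exp(\im p)]+\tfrac12\|p\|^2 .
\]
The expectation is within $\frac12$ of $1$, and we take the principal logarithm. The function $F$ is twice continuously differentiable, its value, gradient and Hessian vanish at $0$, and $F(p+q)=F(p)+F(q)$ when $p\Perp q$.

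Fix $\xi\in X_j$ with $\|\xi\|<1$. Let $T$ be the Hessian at $\xi$ of either the real or the imaginary part of $F$, viewed as a symmetric operator on $V$. As $F(p)=\sum_iF(p_i)$, the operator $T$ maps each $E_i$ into itself, and there it is the corresponding Hessian of $F|_{E_i}$ at $\xi_i$.

By assumption, $F(\eta+r)=F(\eta)+F(r)$ for $\eta\in X_j$ and $r\in QX_i$. Differentiating twice at $(\eta,r)=(\xi,0)$ gives, for each $i$,
\begin{equation}
\label{eq:hessian}
\ip{Tr}{\eta}=0\quad\text{and}\quad\ip{Tr}{r'}=0\qquad\text{for all }\eta\in X_j,\ \ r,r'\in QX_i .
\end{equation}
The spaces $QX_i$ together span $X_j^\perp$, so the first identity says that $TQ=QT$.

\medskip\noindent\emph{Step 2: Induction along the causal order.} We claim that $T$ vanishes on $E_{<j}$. Let $i<j$, and suppose that $T$ vanishes on $E_{<i}$. The symmetric bilinear form
\[
\beta(p,q)=\ip{TQp}{Qq}=\ip{QTp}{Qq}
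\]
is then zero whenever one argument lies in $E_{<i}$. It is zero on $X_i\times X_i$ by \eqref{eq:hessian}, and hence on $E_i\times E_i$ by \eqref{eq:triangular}. For $p\in E_i$ we have $Tp\in E_i$, so
\[
0=\beta(p,Tp)=\|QTp\|^2 .
\]
Thus $Tp\in X_j\cap E_i=\{0\}$, which proves the claim.

The claim holds for both parts of $F$, and with $\tau\xi$ in place of $\xi$ for $|\tau|<1$. So for $i<j$ the function $\tau\mapsto F(\tau\xi_i)$ has zero second derivative on $(-1,1)$. It therefore vanishes there, and $\xi_i$ is Gaussian. By scaling this holds for every $\xi=\bt^T\bx_j$. Hence $\bt^T\bw=\sum_{i<j}\xi_i$ is a sum of independent Gaussian variables, and $\bw$ is a Gaussian vector.

If no nontrivial linear combination of the entries of any $\be_i$ is Gaussian, these $\xi_i$ are all zero, and the proof is already complete. The last step is needed only for the wider class of Definition~\ref{def:ng}.

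\medskip\noindent\emph{Step 3: Splitting off a Gaussian component.} Suppose that $\bw\neq0$. Then
\[
Q\bw=\bw-\bM\bx_j=(\bI-\bM)\bw-\bM\be_j,\qquad \bM=\cov(\bw)\cov(\bx_j)^{-1}\neq0 .
\]
So some entry of $Q\bw$ has the form $h+g$, with $h$ linear in $\bw$ and $0\ne g\in E_j$. Since $Q\bw=\sum_{k<j}\bB_{j,k}\br_k^{(j)}$, we have $\Ex[h+g\mid\bx_j]=0$. For $p=\bt^T\be_j$ and $u=\bt^T\bw$, whose sum is $\bt^T\bx_j$, this gives $\ip{g}{p}+\ip{h}{u}=0$ and
\[
\Ex[g\exp(\im p)]\;\Ex[\exp(\im u)]+\Ex[\exp(\im p)]\;\Ex[h\exp(\im u)]=0 .
\]
As $(h,u)$ is jointly Gaussian, $\Ex[h\exp(\im u)]=\im\ip{h}{u}\Ex[\exp(\im u)]$. Dividing by $\Ex[\exp(\im u)]\neq0$ leaves an identity of Stein's type \cite{Ste72},
\[
\Ex[g\exp(\im p)]=\im\ip{g}{p}\,\Ex[\exp(\im p)]\qquad\text{for all }p\in E_j .
\]
For $q\in E_j$ orthogonal to $g$, the function $f(\tau)=\Ex[\exp(\im(\tau g+q))]$ thus satisfies $f'(\tau)=-\tau\|g\|^2f(\tau)$, so that
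\[
\Ex[\exp(\im(\tau g+q))]=\exp(-\tau^2\|g\|^2/2)\;\Ex[\exp(\im q)] .
\]
Hence $g$ is Gaussian and independent of a basis $\bv$ of its orthogonal complement in $E_j$. This is a Gaussian component of $\be_j$, a contradiction. \qed
\end{proof}

\subsection{Estimating a Causal Order}
\label{sec:order}

To iterate the criterion, the residuals must again follow the model. This is Lemma~2 of \cite{EH12}, and it is immediate from the linearity of $Q$.

\begin{lemma}
\label{lem:resid}
If $\sX_j$ is exogenous in Model~\eqref{eq:model}, then
\[
\br_i^{(j)}=\sum_{k<i,\;k\ne j}\bB_{i,k}\,\br_k^{(j)}+\be_i\qquad\text{for all }i\ne j .
\]
That is, the residuals follow Model~\eqref{eq:model} with group $j$ deleted, and with the remaining matrices, disturbances and causal order unchanged.
\end{lemma}

\begin{proof}
Since $X_j=E_j$, we have $Q\be_i=\be_i$ for $i\ne j$. Apply $Q$ to Equation~\eqref{eq:model}. \qed
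\end{proof}

The correctness of GroupDirectLiNGAM on the population distribution follows. The algorithm selects a group that is independent of each of its residuals, replaces the other groups by those residuals, and repeats. By Lemmas~\ref{lem:exog} and~\ref{lem:resid}, the groups that can be selected at any stage are exactly those with no parent among the remaining groups. Such a group always exists, and the order of selection is a causal order.

\subsection{Weakening the Independence Condition}

The proof uses only two conditional moments of the residuals. With the notation $\Ex_\xi[p]=\Ex[p\exp(\im\xi)]/\Ex[\exp(\im\xi)]$, the Hessian of $F$ at $\xi$ is the form
\[
(p,q)\mapsto\ip{p}{q}-\Ex_\xi[pq]+\Ex_\xi[p]\,\Ex_\xi[q].
\]
So \eqref{eq:hessian} holds as soon as each $\br_i^{(j)}$ has zero mean and constant covariance given $\bx_j$, and Step~3 uses only the conditional mean. Under the assumptions of Lemma~\ref{lem:exog}, a group is therefore exogenous if and only if the regression of each other group on it is linear and homoscedastic. For two scalar variables this is a classical characterization of the Gaussian distribution \cite{LL64,KLR73}.

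\section{Examples}
\label{sec:examples}

We close with the two examples announced above. Neither is used in the proofs.

\subsubsection{The Class of Distributions Cannot Be Enlarged}
Take any centered distribution with finite variances that has a Gaussian component, exhibited by an invertible matrix $\bL$. Let $\be_1,\be_2$ be independent with this distribution, and write $\bL\be_k=(g_k,\bv_k)$. With $\bB_{2,1}=\bL^{-1}\operatorname{diag}(1,0,\ldots,0)\,\bL\ne0$ we obtain
\[
\bL\bx_2=(g_1+g_2,\ \bv_2),\qquad \bL\br_1^{(2)}=\big(\tfrac12(g_1-g_2),\ \bv_1\big).
\]
These vectors are independent, although $\sX_2$ is not exogenous. Consequently, if the criterion holds whenever the disturbances are drawn from some class of distributions, then every member of the class is non-Gaussian in the sense of Definition~\ref{def:ng}.

\subsubsection{A Correlated Parent Can Pass the Test}
The scalar proof \cite{Shi11} shows that \emph{every} parent correlated with $x_j$ has a residual that depends on $x_j$. For groups this is false, even if no nontrivial linear combination within any disturbance vector is Gaussian.

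Let $s,s'$ be independent standard logistic variables, with density $\ell$ and characteristic function $\lambda(t)=\pi t/\sinh(\pi t)$. The pair $(s+s',s')$ has density $\rho(y_1,y_2)=\ell(y_1-y_2)\ell(y_2)$. Since $|\ell'|\le\ell$ and $|\ell''|\le\ell$, the function $\rho-\frac14\,\partial^2\rho/\partial y_2^2$ is again a probability density, with zero mean and finite variances. Let $\be_1=(a,b)^T$ have this density. Its characteristic function is
\[
(1+t_2^2/4)\,\lambda(t_1)\,\lambda(t_1+t_2).
\]
Along every line through the origin this decays at an exponential rate and no faster, so no nontrivial combination of $a$ and $b$ is Gaussian. Let $e_2,e_3$ be Laplace variables with characteristic function $1/(1+t^2/4)$, and consider the model
\[
\bx_1=(a,b)^T,\qquad x_2=a+e_2,\qquad x_3=(b-a)+x_2+e_3 .
\]
Then $(a,\,b+e_3)$ is distributed as $(s+s',s')$. Hence $x_2-x_3=a-(b+e_3)$ is independent of $x_3=(b+e_3)+e_2$. The parent $x_2$ thus has regression coefficient $1$ on $x_3$, and its residual is independent of $x_3$, although both contain the non-Gaussian term $e_3$. By Lemma~\ref{lem:exog}, it is the residual of $\bx_1$ that reveals that $\sX_3$ is not exogenous.

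\begin{thebibliography}{13}

\bibitem{Shi11}
S.~Shimizu, T.~Inazumi, Y.~Sogawa, A.~Hyv\"arinen, Y.~Kawahara, T.~Washio, P.~O. Hoyer, and K.~Bollen.
DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model.
\emph{JMLR}, 12:1225--1248, 2011.

\bibitem{EH12}
D.~Entner and P.~O. Hoyer.
Estimating a causal order among groups of variables in linear models.
arXiv:1207.1977, 2012.

\bibitem{Kaw10}
Y.~Kawahara, K.~Bollen, S.~Shimizu, and T.~Washio.
GroupLiNGAM: Linear non-Gaussian acyclic models for sets of variables.
arXiv:1006.5041, 2010.

\bibitem{Oh26}
S.~Oh, S.~Han, and G.~Park.
The statistical cost of causal discovery with feedback.
arXiv:2609.34050, 2026.

\bibitem{Mes26}
G.~Mesters, A.~Ribot, A.~Seigal, and P.~Zwiernik.
Causal discovery under mean independence and linearity.
arXiv:2605.04381, 2026.

\bibitem{KLR73}
A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao.
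\emph{Characterization Problems in Mathematical Statistics}.
Wiley, 1973.

\bibitem{For26}
P.~Forr\'e.
Foundations of independent component analysis.
arXiv:2608.13229, 2026.

\bibitem{The04}
F.~J. Theis.
A new concept for separability problems in blind source separation.
\emph{Neural Computation}, 16(9):1827--1850, 2004.

\bibitem{The06}
F.~J. Theis.
Towards a general independent subspace analysis.
In \emph{NIPS}, 2006.

\bibitem{GT07}
H.~W. Gutch and F.~J. Theis.
Independent subspace analysis is unique, given irreducibility.
In \emph{Independent Component Analysis and Signal Separation}, 2007.

\bibitem{Fel71}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, vol.~II.
Wiley, 2nd edition, 1971.

\bibitem{Ste72}
C.~Stein.
A bound for the error in the normal approximation to the distribution of a sum of dependent random variables.
In \emph{Proc.\ Sixth Berkeley Symposium}, vol.~2, 1972.

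\bibitem{LL64}
E.~Lukacs and R.~G. Laha.
\emph{Applications of Characteristic Functions}.
Griffin, 1964.

\end{thebibliography}

\end{document}
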